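# Learning Optimal Guidance without Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning a diffusion model against a KL-regularized reward means sampling an exponential tilt of it. Reductions of this task to supervised learning over general function classes pay a coverage factor that can be exponential in the reward range. We show that the cost is governed by a different quantity: the number $k$ of complex zeros that the Laplace transform of the conditional reward distribution has near the tilts in use.

We give an on-policy algorithm whose only learning primitive is no-regret regression. For bounded $k$, reward range $n$ and tilt $\eta$, it needs $n^{O(\mathcal L)}$ reward labels, where $\mathcal L=\log(2+\log n/\log\coth\eta)$. This is polynomial when $\eta=n^{-a}$ with $0<a<1/2$, where offline training can need $\exp(\Omega(n^{1-2a}))$ labels. For tilts up to $\log n$, the growth of the exponent is optimal, even for algorithms with a known realizable class and unlimited computation. For growing $k$ and $\eta=1$, we determine the logarithm of the sample complexity up to a factor $\log\log n$.

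## 1 Introduction

Applications of diffusion models often need samples that score well under a reward $r\in[-R_{\max},0]$ and still resemble the pre-trained distribution $q$. The standard target is $p^\star\propto q\,e^{\eta r}$. Classifier guidance reaches it if one knows the expected exponentiated reward of every intermediate state. Learning this quantity is hard because $p^\star$ can concentrate where $q$ has exponentially small mass.

Oertell et al. (2025) address this with SLCD, which fits the conditional distribution of the reward on states visited by its own guided sampler. They bound the error of SLCD by the regret of an online learner. Their theorem assumes that value errors control gradient errors pointwise, and the sufficient conditions they give bring in factors up to $e^{4\eta R_{\max}}$. The obstacle is real. On-policy roll-ins reach the right states, but roll-outs with the prior rarely see the rewards that dominate $\mathbb E e^{\eta r}$.

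This leaves a question: *when can supervised learning find the optimal guidance without paying for coverage, and how many labels does it need?*

Our starting point is a feature of SLCD: one reward distribution describes all tilts at once. Its Laplace transform is analytic in the tilt. If the transform has few zeros nearby, mean rewards at small tilts determine the guidance at much larger ones. That guidance produces **guided roll-outs**, which supply labels for still larger tilts. All levels are trained together, on-policy.

We prove a reduction to no-regret regression with no assumption on the gradients of the learned functions and no sequence-level coverage (Theorem 1). Inference takes polynomial time, however expensive training is.

We then prove a matching lower bound (Theorem 2). A realizable class might be expected to make the problem polynomial, since it lets the learner generalize across states. We show that it does not, by hiding half of the target's mass in a superpolynomially rare set without creating any zero near the tilts in use.

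The table suppresses polynomial dependence on accuracy and on the log-size of the class. It takes the horizon and the one-step coverage to be polynomial in $n$.

| Zeros | Tilt | Worst-case number of labels |
|---|---|---|
| $O(1)$ | $\eta=n^{-a}$, fixed $0<a<1/2$ | $\mathrm{poly}(n)$; offline, $\exp(\Omega(n^{1-2a}))$ |
| $O(1)$ | $1\le\eta\le\log n$ | $n^{\Theta(\eta+\log\log n)}$ |
| $2\le k\le n/800$ | $\eta=1$ | between $(n/k)^{\Omega(k)}$ and $(n/k)^{O(k\log\log n)}$ |

## 2 Related Work

SLCD combines data aggregation (Ross et al., 2011) with the distributional approach of Zhou et al. (2025), and our reduction follows that pattern. Sahu et al. (2026) convert cross-entropy error into guidance error for smooth classifiers. Rohatgi et al. (2025) sample accurately from an approximate value function that is given to them. Our concern is the cost of learning that function.

Coverage determines what can be done with independent prior samples (Chatterjee and Diaconis, 2018; Block and Shetty, 2026). Foster et al. (2025) replace sequence-level by token-level coverage when the optimal value function is linear. We allow any class that admits no-regret regression. Moitra et al. (2026a,b) give efficient samplers for linear and low-dimensional convex rewards. Raising the tilt gradually during training appears in Potaptchik et al. (2025).

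The link between zeros and phase transitions is due to Yang and Lee (1952) and Fisher (1965). Its algorithmic use is due to Barvinok (2016), whose method computes Taylor coefficients from an explicit model and is quasi-polynomial in general. Patel and Regts (2017) obtain polynomial time on bounded-degree graphs. Yin and Zhang (2026) do so for several spin systems of unbounded degree, by extrapolating high-temperature estimates. We borrow extrapolation from this literature and handle zeros by the Padé device of solving for a denominator.

Our sampler selects among candidates as in Li et al. (2024). It uses the weights of Rosenbluth and Rosenbluth (1955) and the rejection correction of Jerrum et al. (1986).

## 3 Preliminaries

### 3.1 Diffusion models

The pre-trained sampler, or **prior**, is a Markov chain $x_0,\dots,x_H$ with kernel $P$. States include their time index, and $x_0=o$ is fixed, so any initial noise is drawn in the first step. We can sample $P(\cdot\mid x)$ at any visited state. The law of $x_H$ is $q$. This covers Gaussian diffusion observed on a time grid, masked diffusion and left-to-right generation.

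### 3.2 Reward guided generation

The maximizer of $\mathbb E_p r-\eta^{-1}\mathrm{KL}(p\|q)$ is $p^\star\propto q e^{\eta r}$. The suboptimality of $p$ is $\eta^{-1}\mathrm{KL}(p\|p^\star)$.

Let $R^{\rm prior}(\cdot\mid x)$ be the law of $r(x_H)$ given the state $x$. Define
$$Z_x(z)=\mathbb E_{r\sim R^{\rm prior}(\cdot\mid x)}e^{zr},\qquad \psi_x=Z_x'/Z_x .$$
For real $z$, let $p_{z,x}$ be the law of $x_H$ given $x$, tilted by $e^{zr}$. Then $p^\star=p_{\eta,o}$. Also, $\psi_x(z)$ is the mean reward under $p_{z,x}$, and it is nondecreasing in $z$.

We will count zeros in discs of some radius $w$. Replacing $(r,\eta)$ by $(wr,\eta/w)$ leaves $p^\star$ unchanged, so **we take $w=1$ and $r\in[-n,0]$**.

The upper bound uses a known bound $k\ge1$ on the number of zeros. We enlarge $n$ so that $n\ge\max\{256,k,\eta\}$. We assume $\eta>1/n$, since otherwise rejection sampling suffices. Put
$$\Gamma=(2n/k)^k\ \ge\max\{2n,2^k\},\qquad \mathcal L=\log\Big(2+\frac{\log n}{\log\coth\eta}\Big).$$

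## 4 Algorithm

**Guided sampling.** With $\kappa,\tau$ from Assumption 2 below, set
$$\theta=\frac1{8H},\qquad M=\lceil2\kappa^2\theta^{-2}\log(1/\tau)\rceil,\qquad S=H(M+1).$$
Given a positive function $V$, the procedure $\mathrm{Guide}(x,z,V)$ starts at $x$ with weight $W=1$.

1. At a nonterminal state $x_t$, draw $c_1,\dots,c_M$ independently from $P(\cdot\mid x_t)$.
2. Move to $c_i$ with probability proportional to $V(c_i)$, and multiply $W$ by $\frac1M\sum_iV(c_i)/V(x_t)$.
3. At $x_H$, multiply $W$ by $e^{zr(x_H)}/V(x_H)$ and *accept* with probability $\min\{1,W/2\}$.

A run evaluates $V$ at no more than $S$ states and queries the reward once.

**Levels.** Set
$$\eta_0=1/n,\qquad b_\ell=\min\{\sqrt{\eta_{\ell-1}},1/16\},\qquad\eta_\ell=\eta_{\ell-1}+b_\ell .$$
Let $L$ be the first index with $\eta_L\ge\eta$. Level $\ell\ge1$ keeps a predictor $f_\ell(x,z)\in[-1,0]$ of $\psi_x(z)/n$. It is trained on tilts up to $\eta_{\ell-1}$ and used on tilts up to $\eta_\ell$.

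**Extrapolation.** Set
$$h=\frac\theta{2n},\qquad A=\Gamma^8,\qquad s=\frac h{20A^2},\qquad\alpha=\frac{s^5}n .$$
Fix $\ell$, write $b=b_\ell$, and let $m$ be the least integer with $b^{m/2}\le s$. For $0\le j\le m$, let $u_j=-jb^2/m$ and $a_j=nf_\ell(x,\eta_{\ell-1}+u_j)$.

To estimate $\psi_x(\eta_{\ell-1}+u)$ for $u\in[0,b]$, let $\lambda_j$ be the Lagrange weights at $u$ for the nodes $u_j$. Form the symmetric matrix
$$T_{ii'}=\sum_j\lambda_ja_j(u_j-u)^{i+i'},\qquad 0\le i,i'\le k,$$
and solve the linear feasibility problem
$$v_0=1,\qquad\|v\|_1\le A,\qquad|(Tv)_i|\le\frac h{2A}\quad(1\le i\le k).\tag{1}$$
The estimate is $(Tv)_0$ for the solution of least Euclidean norm, or $0$ if there is none.

Let $\hat\psi_x$ equal $nf_\ell(x,\cdot)$ on $[0,\eta_{\ell-1}]$, and equal this estimate beyond. Define
$$V_\ell(x,z)=\exp\int_0^z\hat\psi_x(h\lfloor u/h\rfloor)\,du .\tag{2}$$
This reads $f_\ell(x,\cdot)$ only on the finite set
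$$G_\ell=\big(h\mathbb Z\cap[0,\eta_{\ell-1}]\big)\cup\{\eta_{\ell-1}+u_j\}_{j\le m}\ \subset[0,\eta_{\ell-1}].$$

A *level-$\ell$ run* from $(x,z)$ is $\mathrm{Guide}(x,z,V_\ell(\cdot,z))$. A level-0 run follows the prior from $x$ and accepts with probability $e^{zr(x_H)}$.

> **Algorithm 1: Guidance by nested on-policy regression**
>
> Keep $L$ copies of an online regression oracle. In each round $i=1,\dots,N$:
>
> 1. Freeze the predictors $f_1^i,\dots,f_L^i$. Make a level-$L$ run from $(o,\eta)$.
> 2. For $\ell=L,\dots,1$:
>    - Draw $x$ uniformly from the states evaluated in the level-$\ell$ run, and $z$ uniformly from $G_\ell$.
>    - Make a level-$(\ell-1)$ run from $(x,z)$.
>    - If it accepts, give the example $((x,z),\,r(x_H)/n)$ to oracle $\ell$.
>
> **Return** $f_L^i$ for a uniformly random round $i$.

**At test time**, make up to $\lceil6\log(1/\tau)\rceil$ level-$L$ runs from $(o,\eta)$. Output the first accepted sample, or the last sample if none is accepted. Call its law $\hat p$.

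**Remark 1 (Comparison to SLCD).** Both methods label states produced by the current guidance. Here the roll-outs are guided as well, and each serves as the roll-in for the level below. The predictor is never differentiated. The price is that polynomially many candidates are scored at each step. For DDPM or masked samplers, they share one evaluation of the base network.

## 5 Analysis

The first assumption concerns only the one-dimensional reward distributions.

**Assumption 1 (few zeros).** Every $Z_x$ has at most $k$ zeros, with multiplicity, in each open unit disc centered on $[0,\eta]$.

This always holds with $k\le 3n$. Bounded $k$ is a quantitative form of the absence of a phase transition, and it is compatible with $\mathrm{KL}(p^\star\|q)=\Theta(n)$. Appendix A gives examples.

**Assumption 2 (one-step coverage).** There are $\kappa\ge1$ and $0<\tau\le1/e$ with the following property. For every nonterminal $x$ and $z\in[0,\eta]$, the ratio $\rho=Z_{x'}(z)/Z_x(z)$, with $x'\sim P(\cdot\mid x)$, satisfies $\mathbb E[\rho\mathbf 1\{\rho>\kappa\}]\le\tau$.

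For masked diffusion, this holds for all $\tau$ when $1/\kappa$ is the smallest nonzero token probability. For Gaussian diffusion with bounded data and a Lipschitz reward, it holds with $\kappa=e^3$ on a polynomial grid (Proposition 5).

**Assumption 3 (no-regret regression).** Let $f^\star(x,z)=\psi_x(z)/n$. Before each example, the oracle fixes a predictor with values in $[-1,0]$. On any sequence of at most $N$ examples with labels in $[-1,0]$, its total square loss exceeds that of $f^\star$ by at most $N\gamma_N$, where $\gamma_N\ge0$.

Each model of the reward distribution induces a predictor through its tilted means. So if $R^{\rm prior}$ lies in a finite class $\mathcal R$, exponential weights gives $\gamma_N=2\log|\mathcal R|/N$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). This is the realizability assumption of SLCD.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 makes $O(\mathcal LN)$ reward queries, and*
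$$\mathbb E\,\mathrm{KL}(\hat p\,\|\,p^\star)\le\big(\kappa H\Gamma\log(1/\tau)\big)^{C\mathcal L}\,(\gamma_N+\tau).$$
*Here $C$ is an absolute constant, and the expectation is over training.*

For a finite class and $\tau=1/N$, the error is $(\kappa H\Gamma\log N)^{O(\mathcal L)}\log(2|\mathcal R|)/N$. We have $\mathcal L\le\log(2+1/a)$ when $\eta\le n^{-a}$, and $\mathcal L=\Theta(\eta+\log\log n)$ when $\eta\ge1$. This gives the upper bounds in the table.

## 6 Lower Bounds

In this section the prior generates tokens left to right. The algorithm knows the prior and a finite family of possible rewards, which defines a realizable class $\mathcal R$. It has unlimited computation. It *succeeds* if, for every reward in the family, its output is within total variation $1/4$ of $p^\star$.

All instances satisfy Assumption 2 with $\kappa=4$ and every $\tau$. In Theorems 2 and 3, the reward may be queried adaptively at arbitrary strings, during training or inference.

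**Theorem 2 (the exponent is optimal).** *There is $c>0$ such that the following holds for all large $n$ and all $1/n<\eta\le\log n$ with $\mathcal L\ge1/c$. There is a family satisfying Assumption 1 with $k=0$, with $H\le n$ and $\log|\mathcal R|\le n^2$, on which success requires $n^{c\mathcal L}$ reward queries.*

Simply planting a rare high-reward set would create a mixture, and hence zeros. We instead carry the extra mass as a product of zero-free factors. The number of factors performs a hidden random walk, biased so that every $Z_x$ remains a product of zero-free terms. On any fixed string, the walk almost always dies out.

**Theorem 3 (zeros are costly).** *For $\eta=1$ and $2\le k\le n/800$, there is a family satisfying Assumption 1, with $H\le3n$ and $|\mathcal R|\le\Gamma$, on which success requires $\Gamma^{1/6}/8-1$ reward queries.*

Taking $k$ proportional to $n$ shows that realizability, no-regret learning and one-step coverage alone cannot remove the exponential dependence on $\eta R_{\max}$.

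**Proposition 4 (adaptive data is necessary).** *Let $\eta\le1$, with $n\eta^2$ larger than an absolute constant. There is a family with $k=0$, $H\le n$ and $|\mathcal R|=2$ on which an algorithm that sees only the rewards of independent prior samples needs $e^{\Omega(n\eta^2)}$ of them to succeed.*

## 7 Conclusion

On-policy regression can learn optimal guidance far outside the coverage of the prior. For a bounded number of zeros, we have determined its worst-case cost up to a constant in the exponent.

For growing $k$, a factor $\log\log n$ remains between our exponents. Assumption 1 is imposed at every state, and large reward gaps between competing modes make $k$ large. We have not optimized $C$. Our lower bounds use left-to-right generation, and we do not know whether Gaussian diffusion allows a smaller exponent.

## A Discussion on Assumptions 1 and 2

**A universal bound.** For real $c$, we have $|Z_x(c+z)|\le Z_x(c)e^{2n}$ on $|z|=2$. Jensen's formula gives at most $2n/\log2<3n$ zeros in the unit disc around $c$.

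**Local rewards.** Suppose the data has independent blocks and $r$ is a sum of $d$ terms in $[-1,0]$, each sharing blocks with at most $\Delta$ others. The blocks remain independent given any state of a Gaussian or masked diffusion.

The $j$th cumulant of such a sum is at most $2^{j-1}j^{j-2}d(\Delta+1)^{j-1}$ in absolute value (Féray et al., 2016, Chapter 9). Hence $\log Z_x$ is analytic for $|z|<1/(2e(\Delta+1))$. Before rescaling, we may therefore take $k=0$ for $\eta\le w=1/(4e(\Delta+1))$.

**Strongly Rayleigh priors.** These measures on $\{0,1\}^d$ are closed under conditioning and projection, and their number of ones has a real-rooted generating polynomial (Borcea et al., 2009). Take masked diffusion, with $r$ equal to minus the number of ones in a fixed set. Then no $Z_x$ vanishes in $|\mathrm{Im}\,z|<\pi$, so $k=0$ for every $\eta$.

These examples have specialized samplers when their structure is known. Algorithm 1 does not use that structure.

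**Gaussian diffusion.** Up to scaling and a time change, the exact reverse diffusion is $Y_t=tX+B_t$, with $X$ drawn from the data law $\mu$ and $B$ a Brownian motion. Stop at $t=\sigma^{-2}$ and output $\sigma^2Y_t$, which has law $\mu*\mathcal N(0,\sigma^2I)$.

**Proposition 5.** *Let the support of $\mu$ have diameter $D$, let $r$ be $K$-Lipschitz, and put $G=D+\eta K\sigma^2$. On a uniform grid with $H\ge\sigma^{-2}G^2(1+\log(1/\tau))$ steps, Assumption 2 holds with $\kappa=e^3$.*

*Proof.* Given $Y_t=y$, the law of $X$ is proportional to $e^{\langle y,x\rangle-t|x|^2/2}\mu(dx)$. Its log-density is $D$-Lipschitz in $y$. Given $X$ and the future noise, $zr$ is $\eta K\sigma^2$-Lipschitz in $y$. So $\log Z_{(t,y)}(z)$ is $G$-Lipschitz in $y$.

Let $p=1+\log(1/\tau)\ge2$. A step has the form $y'=y+\delta X+\sqrt\delta\,\xi$, with $\xi$ standard Gaussian and $\delta\le1/(pG^2)$. Let $\phi$ be the value of $\log Z$ at the new state. Its conditional means given $X$ differ by at most $G^2\delta$. Jensen's inequality and Gaussian concentration give
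$$\mathbb E\rho^p\le\mathbb Ee^{p(\phi-\mathbb E\phi)}\le e^{pG^2\delta+p^2G^2\delta/2}\le e^p.$$
Thus $\mathbb E[\rho\mathbf 1\{\rho>e^3\}]\le e^{3-2p}\le\tau$. ∎

## B Proof of Main Theorem

We use Lemmas 6 and 8 from Appendix C.

**Number of levels.** By induction, $\eta_\ell\ge\min\{n^{-2^{-\ell}},1/16\}$. So $L\le1+\log_2(\log n/\log(1/\eta))$ for $\eta\le1/16$, and $L\le\log_2\log_2n+16\eta$ otherwise. In these two ranges, $\log\coth\eta$ is within constant factors of $\log(1/\eta)$ and $e^{-2\eta}$, respectively. Hence $L=O(\mathcal L)$.

**Accurate predictions give accurate values.** Call $x$ *bad* for $f_\ell$ if $|nf_\ell(x,z)-\psi_x(z)|>\alpha$ for some $z\in G_\ell$. Suppose $x$ is not bad, and let $z\le\min\{\eta_\ell,\eta\}$.

Apply Lemma 8 to $Z_x(\eta_{\ell-1}+\cdot)/Z_x(\eta_{\ell-1})$. It shows that every value of $\hat\psi_x$ used in (2) is within $h$ of the truth. These errors contribute at most $h\eta\le hn$ to the integral. Rounding the argument contributes at most $hn$, because $\psi_x$ is monotone with range in $[-n,0]$. Therefore
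$$|\log V_\ell(x,z)-\log Z_x(z)|\le\theta.\tag{3}$$

**A recursion over levels.** All probabilities below are averaged over the $N$ rounds. Let $\delta_\ell$ be the probability that the level-$\ell$ run evaluates a state that is bad for $f_\ell$, and set $\delta_0=0$. Let $e_\ell=\mathbb E(f_\ell-f^\star)^2(x,z)$, where $(x,z)$ is the pair drawn for oracle $\ell$.

If the run evaluates a bad state, then the pair witnesses this with probability at least $1/(S|G_\ell|)$. Thus
$$\delta_\ell\le S|G_\ell|(n/\alpha)^2e_\ell.\tag{4}$$

Condition on everything up to the choice of $(x,z)$, and put
$$g(x_H)=\big(f_\ell(x,z)-r(x_H)/n\big)^2-\big(f^\star(x,z)-r(x_H)/n\big)^2 .$$
Then $|g|\le1$, and the mean of $g$ under $p_{z,x}$ is $(f_\ell-f^\star)^2(x,z)$. The excess loss of oracle $\ell$ in this round is $g(x_H)$ if the level-$(\ell-1)$ run accepts, and zero otherwise.

Apply Lemma 6 to that run, using (3). The lemma's conclusion also holds for a level-0 run, with no error and $a=Z_x(z)\ge1/e$. After averaging, Assumption 3 gives
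$$\gamma_N\ge e_\ell/3-S\tau-2\delta_{\ell-1}.\tag{5}$$

Let $B=3S(n/\alpha)^2\max_\ell|G_\ell|$. By (4) and (5), $\delta_\ell\le B(\gamma_N+S\tau+2\delta_{\ell-1})$. Induction gives
$$\delta_L\le(3B)^L(\gamma_N+S\tau).\tag{6}$$
The recursion is linear because the accuracy threshold $\alpha$ is the same at every level.

**The output.** Fix the returned predictor. Let $\delta$ be the probability that one test-time run evaluates a bad state, so that $\mathbb E\delta=\delta_L$. Put $\epsilon=S\tau+2\delta$.

If $\epsilon\le1/6$, Lemma 6 shows that a run accepts with probability at least $1/6$, and that its law given acceptance is within total variation $3\epsilon$ of $p^\star$. All runs then reject with probability at most $\tau$. So in every case,
$$\mathrm{TV}(\hat p,p^\star)\le6\epsilon+\tau.\tag{7}$$

Each step selects among $M$ prior draws, and $q\le e^{\eta n}p^\star$. Hence $d\hat p/dp^\star\le U:=\lceil6\log(1/\tau)\rceil M^He^{\eta n}$. Since $t\log t\le(1+\log U)(t-1)_+$ for $0\le t\le U$,
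$$\mathrm{KL}(\hat p\|p^\star)\le(1+\log U)\,\mathrm{TV}(\hat p,p^\star).$$
The quantities $B$, $S$ and $\log U$ are at most $(\kappa H\Gamma\log(1/\tau))^{O(1)}$. Combining this with (6) and (7) proves the theorem. ∎

## C Technical Lemmas

**Lemma 6 (guided sampling).** *Let $z\in[0,\eta]$. Let $\delta$ be the probability that $\mathrm{Guide}(x,z,V)$ evaluates a state $y$ with $|\log V(y)-\log Z_y(z)|>\theta$. There is $a\in[1/3,1]$ such that, whenever $|g|\le1$,*
$$\big|\mathbb E[\mathbf 1_{\rm accept}\,g(x_H)]-a\,\mathbb E_{p_{z,x}}g\big|\le S\tau+2\delta .$$

*Proof.* Replace $V(y)$ by $Z_y=Z_y(z)$ at every inaccurate state. The two runs can be coupled to agree until such a state is evaluated, which costs $2\delta$. So assume $V$ is accurate everywhere.

Let $\omega_t$ be the weight factor at step $t$. For any function $F$,
$$\mathbb E[\omega_tF(x_{t+1})\mid x_t]=\frac{\mathbb E_{y\sim P(\cdot\mid x_t)}[V(y)F(y)]}{V(x_t)} .$$
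Backward induction gives $\mathbb E[(W/2)g(x_H)]=a\,\mathbb E_{p_{z,x}}g$, with $a=Z_x/(2V(x))\in[1/3,1]$. It remains to bound $\mathbb E[(W/2)\mathbf 1\{W>2\}]$.

At step $t$, let $\rho_i=Z_{c_i}/Z_{x_t}$, and let $\bar\rho_t$ be their average. If every $\bar\rho_t\le1+\theta$, then $W\le e^{(3H+1)\theta}<2$. Integrating out the later steps and the selection at step $t$ gives
$$\mathbb E[W\mathbf 1\{\bar\rho_t>1+\theta\}]=\mathbb E\Big[\Big(\prod_{t'<t}\omega_{t'}\Big)\frac{Z_{x_t}}{V(x_t)}\,\bar\rho_t\mathbf 1\{\bar\rho_t>1+\theta\}\Big].$$
The product of the factors before $\bar\rho_t$ has mean $2a$.

Given $x_t$, the $\rho_i$ are i.i.d. with mean one. By symmetry,
$$\mathbb E[\bar\rho_t\mathbf 1\{\bar\rho_t>1+\theta\}]=\mathbb E[\rho_1\mathbf 1\{\bar\rho_t>1+\theta\}]\le\tau+\Pr\Big[\sum_{i\ge2}\rho_i>M(1+\theta)-\kappa\Big].$$
Truncating each $\rho_i$ at $\kappa$ costs $(M-1)\tau$. Hoeffding's inequality bounds the remaining probability by $e^{-M\theta^2/(2\kappa^2)}\le\tau$. Summing over $t$ gives $\mathbb E[(W/2)\mathbf 1\{W>2\}]\le H(M+1)\tau$. ∎

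In the next two lemmas, $Z$ is the Laplace transform of a probability law on $[-n,0]$. It has at most $k$ zeros in the open unit disc, where $1\le k\le n$. We write $\psi=Z'/Z$.

**Lemma 7 (removing the zeros).** *Let $Q$ be the monic polynomial with these zeros. Then $Q$ is real, $Q\psi$ is analytic in the unit disc, and*
$$|Q\psi|\le9\Gamma^2\ \text{ on }|z|\le\tfrac12,\qquad|Q(u)|\ge\Gamma^{-6}\ \text{ for real }|u|\le\tfrac14 .$$

*Proof.* The zeros come in conjugate pairs, so $Q$ is real. The entire function $F=Z/Q$ has $|F(0)|\ge1$, and $|F|\le e^{2n}$ on $|z|=2$. So $g=\log(F/F(0))$ is analytic in the unit disc and real on the real axis, with $g(0)=0$ and $\mathrm{Re}\,g\le2n$.

Carathéodory's inequality bounds the Taylor coefficients of $g$ by $4n$. Hence $|g'|\le16n$ and $|g''|\le64n$ on $|z|\le1/2$. On that disc,
$$|Q\psi|=|Q'+Qg'|\le(k+16n)2^k\le9\Gamma^2.$$

For real $|u|,|y|\le1/4$, Taylor's theorem gives $\mathrm{Re}\,g(u+iy)\ge g(u)-32ny^2$. Positivity of the law gives $|Z(u+iy)|\le Z(u)$. Therefore
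$$|Q(u+iy)|\le|Q(u)|e^{32ny^2}.$$
Let $y_0=\frac14\sqrt{k/n}$. By Chebyshev's theorem on monic polynomials, $|Q(u+iy)|\ge(y_0/2)^k$ for some $|y|\le y_0$. So $|Q(u)|\ge(8e^2\sqrt{n/k})^{-k}\ge\Gamma^{-6}$. ∎

**Lemma 8 (extrapolation).** *Let $n^{-1/2}\le b\le1/16$ and $u\in[0,b]$, with the parameters of Section 4. Suppose $|a_j-\psi(u_j)|\le\alpha$ for all $j$. Then (1) is feasible, and every solution satisfies $|(Tv)_0-\psi(u)|\le h$.*

*Proof.* Write $Q(z)/Q(u)=\sum_iv_i^\star(z-u)^i$. Then $v_0^\star=1$ and $\|v^\star\|_1\le3^k\Gamma^6\le A$. Put
$$F_i(z)=(z-u)^i\,\psi(z)Q(z)/Q(u).$$
By Lemma 7, $F_i$ is analytic and bounded by $9A$ on $|z|\le1/2$. Hermite's remainder formula on the circle $|z|=1/2$ gives
$$\Big|F_i(u)-\sum_j\lambda_jF_i(u_j)\Big|\le\tfrac87\cdot9A(4b)^{m+1}\le3Ab^{m/2}\le3As,$$
where we used $4b\le\sqrt b\le1/4$.

The nodes are equally spaced and $m$ is minimal, so
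$$\sum_j|\lambda_j|\le\sum_j\frac{(b+b^2)^m}{(b^2/m)^m\,j!\,(m-j)!}\le(6/b)^m\le b^{-2m}\le ns^{-4}.$$
Replacing $\psi(u_j)$ by $a_j$ therefore changes $\sum_j\lambda_jF_i(u_j)$ by at most $ns^{-4}\alpha A=As$. The resulting sum is $(Tv^\star)_i$. Thus
$$|(Tv^\star)_i-\psi(u)\mathbf 1\{i=0\}|\le4As\le h/(2A),$$
and $v^\star$ is feasible.

For any feasible $v$, the number $v^\top Tv^\star$ is within $h/2$ of $\psi(u)$. The number $v^{\star\top}Tv$ is within $h/2$ of $(Tv)_0$. They are equal because $T$ is symmetric. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 2

For a block of $D$ signs, let $g_m$ be the average, over all $m$-element subsets, of the product of the signs in the subset.

**Lemma 9.** *If $m\le D/2$ is even, then $g_m\ge-(25m/D)^{m/2}$ for every block.*

*Proof.* Let $Y$ be the sum of the signs. Since $m$ is even, we may assume $Y\ge0$. We have $g_0=1$, $g_1=Y/D$ and the Krawtchouk recurrence
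$$(D-i)g_{i+1}=Yg_i-ig_{i-1}.$$
If $Y\ge2\sqrt{Dm}$, induction gives $g_i/g_{i-1}\ge Y/(2D)$ for $i\le m$, so $g_m>0$. Otherwise, induction gives $|g_i|\le(5\sqrt{m/D})^i$ for $i\le m$. ∎

**Parameters.** Let $D=\lfloor n^{1/7}\rfloor$, $J=\lfloor c_1\mathcal L\rfloor$ and $m_0=4(J+6)$. For a small absolute constant $c_1$, and large enough $\mathcal L$ and $n$, we have $J\ge1$ and
$$8^Jm_0\le\min\Big\{\frac{\sqrt D}{25},\ \frac{\log D}{\log\coth(\eta/4)}\Big\}.\tag{8}$$
Indeed, the left side is $e^{O(J)}$. The first term on the right is $e^{\Omega(\mathcal L)}$ because $\mathcal L=O(\log n)$. The second is $e^{\Omega(\mathcal L)}$ by the estimates for $\log\coth$ in Appendix B.

Put $t=\tanh(z/4)$ and $p=2^{1/4}-1\in(1/6,1/5)$. Define
$$\zeta_0=t^{m_0},\qquad u_j=1+\zeta_j,\qquad v_j=1+p\zeta_j^2,\qquad\zeta_{j+1}=v_j^4-1 .$$
Since $(1+p)^4=2$, each $\zeta_j$ with $j\le J$ is a convex combination $\sum_mc_{jm}t^m$ over even $m\in[m_0,8^Jm_0]$.

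For a block of $D$ signs, let $\xi_j=\sum_mc_{jm}g_m$. By (8) and Lemma 9,
$$-D^{-J-6}\le\xi_j\le1.\tag{9}$$

**The prior and the key.** Tokens are independent. Each is either a uniform sign or a uniform point of $[0,1)$. A *key* assigns to each token of the second kind a shift in $D^{-J-6}\mathbb Z\cap[0,1)$. The token plus its shift, modulo one, is a *coin*. For every key, the coins are independent and uniform under the prior. Each random choice below is made by dividing a coin's range into intervals.

**The reward.** While reading a string, we keep a *ledger*, which is a formal product of functions of $z$. It starts as $u_J^D$. There are phases $j=J-1,\dots,0$. Each has $4D^5$ blocks, and each block consists of $D$ signs followed by a coin.

Let $K_j=4^{J-j}D\le D^2$. At the start of phase $j$, rewrite the current power of $u_{j+1}$ as $v_j^au_j^b$ with $b=0$. By induction, $a\le K_j$. After each block, update the ledger as follows, with $\xi=\xi_j$.

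1. If $a>0$ and $b>0$, decrease $a$ by one. Change $b$ by $+1$ or $-1$, each with probability $p(1+\xi)$.
2. If $a>0$ and $b=0$, decrease $a$ by one. If $\xi\ge0$, set $b=1$ with probability $p\xi$. If $\xi<0$, append a *stray factor* $1-\zeta_j/2$ with probability $2p|\xi|$.
3. If $a=0$ and $0<b<K_j$, increase $b$ by one with probability $p$, or decrease it by one with probability $p(1+\xi)$.

In all other cases nothing changes. Each phase ends with $a=0$ and $b\le K_j$. The final ledger has at most $3D^2$ factors, each equal to $u_0$ or a stray factor. Each has the form $1+\sum_{m=1}^Dc_mt^m$ with $\sum|c_m|\le1$.

The string ends with $3D^2$ *payout blocks*, each consisting of a coin followed by $D$ signs. Assign one block to each factor. Its coin selects $m$ with probability $|c_m|$, and otherwise selects nothing. If $m$ is selected, override the $m$th sign so that the product of the first $m$ signs is $\mathrm{sign}(c_m)$.

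Let $r$ be one quarter of the sum of all signs after overriding, minus $H/4$. Let $r_{\rm ref}$ be the same quantity without overriding, which does not depend on the key. For large $n$ we have $H\le n$, $r\in[-n,0]$ and $\log|\mathcal R|\le n^2$.

**The Laplace transforms.** For $|\mathrm{Im}\,z|<\pi$ we have $|t|<1$. Weight each unrevealed sign $y$ by $e^{zy/4}/\cosh(z/4)$. A product of $m$ distinct unrevealed signs then has weighted mean $t^m$.

We claim that between blocks,
$$Z_x(z)=e^{zc_x}\cosh(z/4)^{d_x}\cdot\text{ledger}(z),\tag{10}$$
where $c_x$ is real, $d_x$ counts the unrevealed signs, and factors already paid out are removed. We prove this by backward induction.

Overriding gives the first $m$ signs the density $1\pm\prod_{i\le m}y_i$. It therefore contributes a factor $1\pm t^m$. Averaging over the coin gives the assigned factor, which proves (10) for payout blocks.

In phase $j$, drop the subscript $j$. Averaging over the coin multiplies the ledger, in cases 1–3 respectively, by
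$$\frac{1+p(1+\xi)\zeta^2/u}{v},\qquad\frac{1+p\xi\zeta}{v},\qquad1+\frac{p\zeta(\zeta-\xi)}u.\tag{11}$$
Each expression is affine in $\xi$ and equals one at $\xi=\zeta$. The weighted mean of $\xi$ is $\zeta$. This proves (10).

Inside a phase block, (10) gains the factor (11), with $\xi$ replaced by its weighted conditional mean. That mean has modulus at most one. Inside a payout block, the assigned factor is replaced by $1$, or by $1\pm t^{m'}$ with $m'\ge1$.

**The assumptions hold.** Each $\zeta_j$ has modulus less than one for $|\mathrm{Im}\,z|<\pi$, and is nonnegative on the real axis. Cauchy's estimate gives $|\zeta_j'|\le1/2$ for $|\mathrm{Im}\,z|\le1$, so $|u_j|\ge1/2$ there. The terms added to $1$ in (11) thus have modulus at most $4p<1$. No $Z_x$ vanishes in $|\mathrm{Im}\,z|\le1$, so $k=0$.

A sign has probability $1/2$, so its one-step ratio is at most two. For real $z$, we have $u_j\in[1,2]$, and stray factors lie in $[1/2,1]$. So a coin has one-step ratio at most four.

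**Half of the target is hidden.** Let $E=\{r\ne r_{\rm ref}\}$. By (8), $\zeta_J(\eta)\ge\tanh(\eta/4)^{8^Jm_0}\ge1/D$. By (10),
$$p^\star(E^c)\le\frac{\mathbb E_qe^{\eta r_{\rm ref}}}{Z_o(\eta)}=u_J(\eta)^{-D}\le\frac12.\tag{12}$$

**No string is likely to find it.** Fix any string and draw the key uniformly. The signs are now fixed, and the coins are independent and uniform on shifted grids.

Replace the coins by exactly uniform ones, and replace each $\xi$ by $\max\{\xi,0\}$. By (9), each transition changes by at most $3D^{-J-6}$ in total variation. The total change is at most $12JD^{-J-1}\le D^{-J}$. The modified process creates no stray factors.

Consider phase $j$ of this process, conditionally on its past. While $a>0$, each step raises $\mathbb Eb^2$ by at most one. So $\mathbb Eb\le\sqrt{K_j}$ when $a$ reaches zero. From then on, $b$ is a nonnegative supermartingale. It reaches $K_j$ with probability at most $K_j^{-1/2}\le D^{-1/2}$.

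While $a=0$ and $0<b<K_j$, the quantity $b(2K_j-b)$ has drift at most $-2p<-1/3$. The expected time to reach $0$ or $K_j$ is therefore at most $3D^4$. At least $3D^5$ blocks remain, so neither is reached with probability at most $1/D$.

Hence the ledger survives the phase with probability at most $2D^{-1/2}$. An empty ledger stays empty and gives $r=r_{\rm ref}$. For large $D$, it follows that
$$\Pr_{\rm key}[\text{the string lies in }E]\le(2D^{-1/2})^J+D^{-J}\le D^{-J/3}.\tag{13}$$

**Conclusion.** Run an algorithm with $Q$ queries against $r_{\rm ref}$. Its queries and output are independent of the key. By (13), with probability at least $1-(Q+1)D^{-J/3}$, none of them lies in $E$. In that case the true run is identical, and its output misses $E$.

By (12), success requires an output in $E$ with probability at least $1/4$. Thus $Q+1\ge D^{J/3}/4=n^{\Omega(\mathcal L)}$. ∎

### D.2 Proof of Theorem 3

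Take $n$ to be an integer. Let $j=\lfloor k/2\rfloor$ and $g(y)=(nj+(y-n/2)^2)^j$. Let $2^m$ be the largest power of two not exceeding $(n/(40j))^j$. Then $\Gamma^{1/6}/2\le2^m\le\Gamma$ and $m\le n$.

The prior generates three independent strings, bit by bit:

- a uniform $a\in\{0,1\}^m$;
- $u\in\{0,1\}^n$, with probability proportional to $g(|u|)$;
- a uniform $v\in\{0,1\}^n$.

For a key $a^\star$, the reward is $-|u|$ if $a=a^\star$, and $-|v|$ otherwise. Since $|(\log g)'|\le1$, every bit has conditional probability at least $1/(1+e)$. So $\kappa=4$ is valid.

Up to an exponential factor, every $Z_x$ has the form $\sum_i\binom{n'}i\tilde g(i)e^{-zi}$ with $\deg\tilde g\le2j$. This includes the mixtures that occur before $a$ is complete. Expanding $\tilde g$ in falling factorials writes this as a power of $1+e^{-z}$ times a polynomial of degree at most $2j$ in $e^{-z}$. On $|\mathrm{Im}\,z|<\pi$, the map $e^{-z}$ is injective and omits $-1$. So there are at most $2j\le k$ zeros there.

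Under the uniform law on $\{0,1\}^n$, the Minkowski and Khintchine inequalities give $\mathbb Eg\le(2nj)^j$. Tilting by $e^{-|u|}$ moves the mean of $|u|$ to $n/(1+e)$, and then Jensen's inequality gives $\mathbb Eg\ge(n^2/20)^j$. The correct key therefore has at least $(n/(40j))^j\ge2^m$ times the target weight of any other key. Hence $p^\star(a=a^\star)\ge1/2$.

Compare with the run in which every answer is $-|v|$, as in D.1. With $Q$ queries, a uniform key appears in the output with probability at most $(Q+1)2^{-m}$. Success requires $Q+1\ge2^m/4\ge\Gamma^{1/6}/8$. ∎

### D.3 Proof of Proposition 4

Let $d=\lfloor n/4\rfloor$, $t=\tanh\eta$ and $\epsilon=e^{-dt^2/8}$. The prior generates $2d$ uniform signs, with half-sums $Y_1$ and $Y_2$. Define $r_\pm=Y_1\pm Y_2-2d$ if $Y_1\ge dt/2$, and $r_\pm=Y_1+Y_2-2d$ otherwise. Every $Z_x$ is an exponential times a power of $\cosh z$. So $k=0$, and one-step ratios are at most two.

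By Hoeffding's inequality, a prior sample has $Y_1\ge dt/2$ with probability at most $\epsilon$. With $Q$ labels, the algorithm's output laws under the two rewards thus differ by at most $Q\epsilon$ in total variation.

Under the target for $r_\pm$, the first $d$ signs are independent with mean $t$. Hoeffding's inequality gives $Y_1\ge dt/2$ and $\pm Y_2>0$ with probability at least $1-2\epsilon$. The two targets are therefore at distance at least $1-4\epsilon$. Success requires $Q\ge1/(2\epsilon)-4=e^{\Omega(n\eta^2)}$. ∎
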